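# Arbitrary limit laws of level spacing ratios in nearly Gaussian random matrix ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study to what extent the large-$N$ statistics of level spacing ratios in a $\beta$-ensemble are independent of the confining potential. The potential is $V(x)=x^2/2+U(x)$, with $U$ independent of the matrix size $N$. If $|U|$ is allowed to grow at infinity, however slowly, then every stationary law of ratios is the weak limit for some real-analytic $U$, for all $\beta>0$ at once and with the semicircle as level density. One such potential has Poisson statistics after the usual unfolding. The growth of $U$ cannot be dispensed with: for bounded perturbations of a convex potential, the joint density of a fixed number of consecutive ratios agrees with the small-matrix Gaussian formula up to factors independent of $N$. Bounded perturbations that vanish at infinity preserve the Gaussian limit, while an explicit oscillating perturbation of arbitrarily small amplitude changes it.

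## I. Introduction

Ratios of consecutive level spacings were introduced by Oganesyan and Huse [1] as a way of telling Poisson from Wigner–Dyson spectra without knowing the density of states. For levels $\lambda_1<\dots<\lambda_N$ they are
$$
r_j=\frac{s_{j+1}}{s_j},\qquad s_j=\lambda_{j+1}-\lambda_j .
$$
A surmise for their distribution was obtained in [2] from $3\times3$ Gaussian matrices. Atas, Bogomolny, Giraud, Vivo and Vivo [3] then derived the joint density of the ratios for the general $\beta$-ensemble
$$
P^{(V)}_\beta(\lambda_1,\dots,\lambda_N)\propto e^{-\sum_iV(\lambda_i)}\prod_{i<j}|\lambda_j-\lambda_i|^\beta ,\qquad \beta>0. \tag{1}
$$
They evaluated it for the Hermite potential $x^2/2$ and for a Laguerre potential. Their examples suggested that the marginal density, averaged over $j$, has the tails
$$
\rho^{(V)}_{\beta,N}(r)\sim r^\beta\quad(r\to0),\qquad \rho^{(V)}_{\beta,N}(r)\sim r^{-2-\beta}\quad(r\to\infty), \tag{2}
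$$
whatever $V$ and $N$ may be.

Much is known in favor of independence from $V$ at large $N$. Bulk universality holds for general $\beta$ when the potential is regular and smooth on the scale of the whole spectrum [4–7]. For $\beta=2$, Levin and Lubinsky [8] proved it for fixed exponential weights, and allowed a slowly growing perturbation of the potential provided that it is uniformly continuous. For a fixed weight of compact support and $\beta=2$, it holds in measure on the set where the weight is positive, with no regularity at all [9].

The known exceptions are of a different nature. Other limits can occur at individual points of the spectrum [10]. Poisson statistics appear when $\beta$ tends to zero with $N$ [11]. At fixed $\beta$, the bulk statistics change when the confinement is as weak as a power of $\ln|x|$ [12–15]. We know of no earlier fixed potential that combines the semicircle law with Poisson statistics, and of no description of the ratio laws that fixed potentials can produce.

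The following notation is used throughout. For a continuous function $F$ of compact support in $(0,\infty)^k$, put
$$
\overline F_N=\frac1N\sum_{j=1}^{N-k-1}F(r_j,\dots,r_{j+k-1}).
$$
Let $Q$ be the law of a stationary sequence of positive random variables. We say that the ratios have *limit law* $Q$ if $\overline F_N\to\mathbb E_QF$ in probability for all $k$ and $F$. Then $\rho^{(V)}_{\beta,N}$ and the densities of the overlapping ratios of [3] converge weakly to their counterparts under $Q$. The semicircle density of the Hermite ensemble and the unfolded spacings are
$$
\sigma(x)=\frac{\sqrt{(R^2-x^2)_+}}{\pi\beta},\qquad R=\sqrt{\beta(2N+1)},\qquad \tilde s_j=\int_{\lambda_j}^{\lambda_{j+1}}\sigma(x)\,dx .
$$
Limit laws of the $\tilde s_j$ are defined in the same way. The *semicircle law holds* if the empirical law of the $\lambda_i/R$ tends in probability to the law with density $\frac2\pi\sqrt{1-\xi^2}$.

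Our results fall into three groups. In all of them the potential is independent of $N$.

**1. Slowly growing perturbations produce every ratio law.** Let $\omega$ be any positive continuous function on $\mathbb R$ with $\omega(x)\to\infty$ as $|x|\to\infty$.

> **Theorem 1.** For every stationary law $Q$ there is an entire function $U$, real on $\mathbb R$ and with $|U|\le\omega$ there, such that for $V=x^2/2+U$ and every $\beta>0$ the semicircle law holds and the ratios have limit law $Q$.

> **Theorem 2.** There is a function $U$ of the same kind such that for every $\beta>0$ the semicircle law holds and the limit law of the unfolded spacings is that of independent exponential variables of mean one. The ratios then have the Poisson limit law, with marginal density $1/(1+r)^2$.

Thus a unitarily invariant ensemble $e^{-\operatorname{Tr}V(H)}dH$ with $V(x)=x^2/2+O(\ln\ln|x|)$ can have Poisson ratios, or those of the GOE, or exactly the marginal given by the $3\times3$ surmise. These potentials satisfy (2) at every finite $N$. Unfolded spacings are less flexible than ratios: for $\beta=2$ we show that a limiting spacing distribution must have a density at most $4/s$ on $(0,\infty)$.

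**2. Bounded perturbations preserve the tails, uniformly in $N$.** Let $\mathcal P^{(\mathrm H)}_{\beta,n}$ be the joint density of the $n-2$ ratios of the $n\times n$ Hermite ensemble, which is given in closed form in [3].

> **Theorem 3.** Let $V=W+U$ on an interval, where $W$ is convex, $e^{-W}$ is integrable, and $U$ is measurable with $\sup U-\inf U\le M$. For $3\le n\le N$, the joint density $\mathcal P$ of any $n-2$ consecutive ratios satisfies
> $$C_{\beta,n}^{-1}\,e^{-nM}\le \mathcal P/\mathcal P^{(\mathrm H)}_{\beta,n}\le C_{\beta,n}\,e^{nM}. \tag{3}$$
> Moreover,
> $$\rho^{(V)}_{\beta,N}(r)\le C_\beta(1+M)^{\beta+1}e^M\frac{r^\beta}{(1+r)^{2\beta+2}}, \tag{4}$$
> and already for $N=3$ the factor $(1+M)^{\beta+1}e^M$ cannot be replaced by $o(e^M)$.

Hence the condition $\omega\to\infty$ in Theorems 1 and 2 cannot be replaced by a large constant bound. Quantitatively, for a potential as in Theorem 3 the ratio distribution function can be uniformly within $\epsilon\le1/6$ of the Poisson one only if
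$$
M\ge\beta\ln(1/\epsilon)-(\beta+1)\ln\ln(1/\epsilon)-C_\beta . \tag{5}
$$

**3. Decay at infinity preserves the Gaussian limit, but smallness does not.** Write $\langle\cdot\rangle_{\mathrm H}$ for the average in the Hermite ensemble.

> **Theorem 4.** Let $V=x^2/2+U$ and $\beta>0$.
>
> (i) If $U$ is bounded, measurable and tends to zero at infinity, then $\overline F_N-\langle\overline F_N\rangle_{\mathrm H}\to0$ in probability for every $F$.
>
> (ii) Let $e^{-U(x)}=1+\varepsilon\cos(bx^2)$ with $0<\varepsilon\le1/2$. If $b\ge b_0(\varepsilon,\beta)$, then no weak limit point of $\rho^{(V)}_{\beta,N}$ is a weak limit point of $\rho^{(\mathrm H)}_{\beta,N}$.

Section II collects estimates on the energy of the levels. Section III contains the construction and its two applications, followed by the comparison with spacings. Theorems 3 and 4 are proved in Sections IV and V, and Section VI concludes.

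## II. Energy of a configuration of levels

### A. Expansion around the Hermite zeros

Let $\gamma_1<\dots<\gamma_N$ be the zeros of the Hermite polynomial $H_N(x/\sqrt\beta)$. We use the following classical facts [16].

* They satisfy the Stieltjes relations $\gamma_i=\beta\sum_{j\ne i}(\gamma_i-\gamma_j)^{-1}$.
* They lie in $(-R,R)$, and the empirical law of the $\gamma_i/R$ tends to the semicircle.
* By Sturm comparison, $\gamma_{i+1}-\gamma_i=1/\sigma(x)$ for some $x\in[\gamma_i,\gamma_{i+1}]$.

In particular, every gap between zeros is at least
$$
\ell=1/\sigma(0)=\pi\beta/R .
$$

The Stieltjes relations say that $\gamma$ is a critical point of $\frac12\sum\lambda_i^2-\beta\sum_{i<j}\ln(\lambda_j-\lambda_i)$. Subtracting the value at $\gamma$ and the vanishing linear term leaves
$$
\mathcal E(\lambda)=\frac12\sum_i(\lambda_i-\gamma_i)^2+\beta\sum_{i<j}\psi\!\left(\frac{\lambda_j-\lambda_i}{\gamma_j-\gamma_i}\right),\qquad \psi(t)=t-1-\ln t\ge0 . \tag{6}
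$$
For $V=x^2/2+U$ the ordered levels therefore have density $\mathcal Z^{-1}e^{-\mathcal E(\lambda)-\sum U(\lambda_i)}$, where $\mathcal Z$ is the normalization. Integrals over $\lambda$ are always over ordered configurations.

If $\mathcal E=o(N^2)$, then $N^{-1}\sum_i(\lambda_i-\gamma_i)^2/R^2\to0$. Such configurations obey the semicircle law.

### B. Three estimates

The constants $C$ in this subsection depend only on $\beta$.

*Configurations close to the zeros.* For $K\ge1$,
$$
|\lambda_i-\gamma_i|\le K\ell\ \text{ and }\ s_i\ge\ell/K\ \text{ for all }i\quad\Longrightarrow\quad\mathcal E(\lambda)\le CK^3N . \tag{7}
$$
Indeed $\psi(x/y)\le(x-y)^2/(xy)$, so the pair $(i,j)$ contributes at most $4\beta K^3/(j-i)^2$ to (6). The quadratic term is at most $NK^2\ell^2/2$.

*Volume bound.* Since $|\lambda_i-\gamma_i|\ge(|\lambda_i|-R)_+$, every absolutely continuous measure $\nu$ on $\mathbb R$ satisfies
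$$
\int e^{-\mathcal E/2}\prod_i\nu(d\lambda_i)\le\frac1{N!}\left(\int e^{-(|x|-R)_+^2/4}\,\nu(dx)\right)^N. \tag{8}
$$
We shall combine this with $R^N/N!\le(C\ell)^N$.

*Energy under a bounded perturbation.* If $\sup U-\inf U\le M$, then
$$
\mathbb P(\mathcal E>T)\le e^{(C+M)N-T/2}. \tag{9}
$$
To see this, apply (7) with $K=2$ on the cube $|\lambda_i-\gamma_i|\le\ell/4$, which gives $\int e^{-\mathcal E}d\lambda\ge\ell^Ne^{-CN}$. By (8), $\int_{\mathcal E>T}e^{-\mathcal E}d\lambda\le(C\ell)^Ne^{-T/2}$. Including $U$ changes the quotient by a factor at most $e^{MN}$.

## III. Ensembles with prescribed ratio statistics

We cut the line into cells and dig narrow wells of unequal depths in each cell. The logarithmic interaction fixes the coarse density of the levels and keeps two levels from sharing a well. The depths decide which wells are occupied. The exclusion effect resembles that in the saturated regions of discrete orthogonal polynomial ensembles [17]. Here the depths must also be graded, so that one potential serves for all $N$ and $\beta$.

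### A. Construction of the potential

The input is a *pattern* for each integer $L\ge1$. This is a list $a^{(L)}_1,\dots,a^{(L)}_{L^2}$ of distinct points of $(0,1)$, not necessarily increasing. Let $\kappa_L$ be the smallest distance between two of the points $0,1,a_1^{(L)},\dots,a^{(L)}_{L^2}$. Note that $1/\kappa_L>L^2$.

Choose an integer $m_0\ge10$ with $\ln m_0\ge1/\kappa_1$. For $m\ge m_0$, let $L(m)$ be the largest $L$ with $1/\kappa_L\le\ln m$. Then $L(m)$ is nondecreasing, tends to infinity, and satisfies
$$
L(m)^2\le1/\kappa_{L(m)}\le\ln m . \tag{10}
$$

Next choose numbers $X_m$, $m\ge m_0$, such that $X_{m_0}\ge m_0$, $X_{m+1}\ge X_m^2$, and $\omega(x)\ge m^2+m+1$ for $|x|\ge X_m$. Put $m(x)=m$ for $X_m\le x<X_{m+1}$. Then
$$
m(x)\to\infty,\qquad m(x^2)\le m(x)+1,\qquad m(x)=O(\ln\ln x). \tag{11}
$$

*Cells.* Let $x_0=X_{m_0}$ and $x_{i+1}=x_i+L(m(x_i))/x_i$, so that $x_i\to\infty$. The cells are the intervals $[x_i,x_{i+1})$ and $[-x_{i+1},-x_i)$. If $I$ is either of these two, we write
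$$
x_I=x_i,\qquad m_I=m(x_i),\qquad L_I=L(m_I).
$$
Its length is $|I|=L_I/x_I\le1$.

*Sites and wells.* For $1\le j\le L_I^2$, the *site of rank $j$* in $I$ is the point $\inf I+|I|\,a_j^{(L_I)}$. Its *well* is the interval of length $|I|e^{-m_I^2}$ centered there. By (10), the wells are at distance at least $|I|/(2\ln m_I)$ from each other and from the ends of $I$. Define
$$
g(x)=\frac{1}{1+j/L_I}\quad\text{on the well of rank } j \text{ in } I,\qquad g(x)=0\quad\text{outside the wells}.
$$

*The perturbation.* Let $U_0$ be the continuous function that vanishes outside the wells, equals $-m_I^2-m_Ig$ on the middle half of each well, and is linear on the two remaining quarters.

Carleman's theorem [18] states that a continuous function on $\mathbb R$ can be approximated by an entire function to within any positive continuous error. We may thus choose an entire $U$ with
$$
|U-U_0|\le\min(1,\omega)\quad\text{on }\mathbb R .
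$$
Replacing $U(z)$ by $\frac12\big(U(z)+\overline{U(\bar z)}\big)$ makes it real on $\mathbb R$.

The choice of the $X_m$ gives $|U|\le\omega$, and (11) gives $U(x)=O((\ln\ln|x|)^2)$. Also $U\le1$ everywhere, and $|U|\le1$ outside the wells. The well of a site $a\in I$ has weight
$$
\frac1{2e}\,|I|\,e^{m_Ig(a)}\le\int_{\text{well}}e^{-U}dx\le e\,|I|\,e^{m_Ig(a)} . \tag{12}
$$

*Fixed matrix size.* The potential $V=x^2/2+U$ satisfies (2) for every $N\ge3$. To check this, put $t=1/(1+r_j)$ and substitute $\lambda_{j+1}=\lambda_j+t(\lambda_{j+2}-\lambda_j)$ in (1). The density of $t$ is $t^\beta(1-t)^\beta$ times an integral over the other levels. The weight $e^{-V}$ is positive, bounded and continuous, and has all moments. By dominated convergence, that integral is a positive continuous function of $t\in[0,1]$, which gives (2).

### B. The occupied wells

Fix $\beta$ and let $N\to\infty$. From now on $m=m(R)$, so that $m\to\infty$ and $m=O(\ln\ln N)$. Constants $C,c$ may depend on $\beta$ and on the potential. They do not depend on $N$ or on the parameter $\eta$ below.

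The role of a local chemical potential is played by
$$
\mu(x)=\frac{|x|}{|x|+\sigma(x)} .
$$
This is a fixed uniformly continuous function of $x/R$, with values in $[0,1]$. Let $S$ be the set of sites $a$ with $g(a)\ge\mu(a)$. Equivalently, a site $a$ of rank $j$ in $I$ belongs to $S$ when $j\le L_I\sigma(a)/|a|$.

> **Proposition 5.** The set $S$ has $N+o(N)$ elements. There are events $\Omega_N$ of probability tending to one on which, uniformly, $\mathcal E\le4mN$ and only $o(N)$ wells of $S$ contain no level.

*Counting the sites.* Fix a small $\eta>0$. Call a cell *regular* if it lies in $\{\eta R\le|x|\le(1-\eta)R\}$, and let $n_I$ be the number of zeros $\gamma_i$ in $I$.

For large $N$, a regular cell has $m_I\in\{m-1,m\}$, by (11). On regular cells $\sigma(x)/|x|$ lies between two positive constants depending on $\eta$. The spacing formula for the zeros then gives, uniformly over regular $I$ and $x\in I$,
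$$
n_I=(1+o(1))\,|I|\,\sigma(x)=(1+o(1))\,L_I\,\sigma(x)/|x| . \tag{13}
$$
In particular $n_I\to\infty$ uniformly, and $n_I\le L_I^2$.

Let $S^\eta$ consist of the sites of rank at most $n_I$ in the regular cells $I$. By (13), $S$ and $S^\eta$ differ by $o(n_I)$ sites in each regular cell. Any cell contains at most $|I|/\ell$ sites of $S$, and $S\subset(-R,R)$. The part of $(-R,R)$ outside the regular cells has length $4\eta R+O(1)$. It therefore contains at most $C\eta N+o(N)$ sites of $S$, and the same bound holds for the zeros. Hence
$$
|S\,\triangle\,S^\eta|\le C\eta N+o(N),\qquad 0\le N-|S^\eta|\le C\eta N+o(N). \tag{14}
$$
The sites of $S^\eta$ can be matched with the zeros in the same cells. As $\eta$ is arbitrary, it follows that
$$
|S|=N+o(N),\qquad\sum_{a\in S}\mu(a)=\sum_i\mu(\gamma_i)+o(N). \tag{15}
$$

*Lower bound on the normalization.* Put $G_*=\sum_{a\in S}g(a)$ and $K=(\ln m)^2$. Consider the wells of $S^\eta$, together with the intervals of length $\ell/K$ centered at the zeros outside the regular cells. These are $N$ intervals in all.

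A regular cell satisfies $1/R\le|I|\le\sqrt{\ln m}/(\eta R)$. For large $N$ the $N$ intervals are therefore at mutual distances at least $\ell/K$, and the $i$th from the left lies within $K\ell$ of $\gamma_i$. By (7), $\mathcal E\le CK^3N=o(mN)$ on their product.

By (12), the integral of $e^{-U}$ over the well of $a\in S^\eta$ is at least $c\ell e^{mg(a)}$. Over each of the other intervals it is at least $c\ell/K$. Thus
$$
\ln(\mathcal Z/\ell^N)\ge m\sum_{a\in S^\eta}g(a)-o(mN).
$$
Using (14) and letting $\eta\to0$, we obtain
$$
\mathcal Z\ge\ell^N e^{mG_*-o(mN)} . \tag{16}
$$

*Upper bound.* Put $G(\lambda)=\sum_ig(\lambda_i)$ and $\nu(dx)=e^{-U(x)-mg(x)}dx$.

A cell meeting $[-2R,2R]$ has $m_I\le m+1$. By (12), each of its wells has $\nu$-measure at most $e^2|I|$, so (10) gives $\nu(I)\le C|I|\ln m$. The density of $\nu$ is at most $e$ on $[-x_0,x_0]$ and at most $C|x|$ for $|x|>2R$. The one-dimensional integral in (8) is therefore at most $CR\ln m$, and
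$$
\int e^{-\mathcal E/2}\prod_i\nu(d\lambda_i)\le(C\ell\ln m)^N=\ell^Ne^{o(mN)}.
$$
The law of the levels is $\mathcal Z^{-1}e^{mG-\mathcal E/2}\,e^{-\mathcal E/2}\prod_i\nu(d\lambda_i)$. With (16), this gives for every $\epsilon>0$
$$
\mathbb P\Big(G-\frac{\mathcal E}{2m}<G_*-\epsilon N\Big)\le e^{-\epsilon mN+o(mN)} .
$$
If $\epsilon_N\to0$ slowly enough, the event
$$
\Omega_N=\Big\{G-\frac{\mathcal E}{2m}\ge G_*-\epsilon_NN\Big\}
$$
thus has probability tending to one. Since $G\le N$ and $G_*\ge0$, on $\Omega_N$ we have
$$
\mathcal E\le4mN,\qquad G\ge G_*-o(N). \tag{17}
$$
The rest of the argument is deterministic and uses only (17).

*Multiple occupation.* By (17) the configuration obeys the semicircle law, so only $o(N)$ levels satisfy $|\lambda_i|\le R/m+1$.

Suppose that $\lambda_i$ and $\lambda_{i+1}$ share a well in a cell with $x_I\ge R/m$. Such a cell has $m_I\ge m-1$, so
$$
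s_i\le\frac mR\,m_Ie^{-m_I^2}\le Cm^2e^{-(m-1)^2}\ell .
$$
For large $N$ this pair contributes at least $\beta(\ln(\ell/s_i)-1)\ge\beta m^2/2$ to (6). There are thus at most $8N/(\beta m)$ such pairs. After $o(N)$ levels are discarded, no two levels share a well.

*Identification of the wells.* Let $h=g-\mu$. The bound on $\mathcal E$ and the uniform continuity of $\mu$ give $\sum_i\mu(\lambda_i)=\sum_i\mu(\gamma_i)+o(N)$. Together with (15) and (17), this yields
$$
\sum_ih(\lambda_i)\ge\sum_{a\in S}h(a)-o(N).
$$
On the other hand, $|h|\le1$, and $h$ varies by $o(1)$ on each well, uniformly. It is nonpositive outside the wells and at the sites not in $S$. Since multiple occupation is negligible,
$$
\sum_ih(\lambda_i)\le\sum_{a\in S,\ a\text{ occupied}}h(a)+o(N).
$$
Comparing the two bounds gives
$$
\sum_{a\in S,\ a\text{ empty}}h(a)=o(N), \tag{18}
$$
where every term is nonnegative.

By (13), a site of rank at most $(1-\eta)n_I$ in a regular cell has $h(a)\ge c_\eta>0$. By (18), only $o(N)$ such sites are empty. By (14), they make up all but $C\eta N+o(N)$ elements of $S$. Letting $\eta\to0$ proves Proposition 5. ∎

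We use the proposition in the following form. On $\Omega_N$ the semicircle law holds. Moreover, at most $C\eta N+o(N)$ insertions and deletions turn the spectrum into a *reduced spectrum*, which consists of exactly one point in each well of $S^\eta$.

### C. Application to an arbitrary ratio law

We first need a deterministic sequence $\varrho_1,\varrho_2,\dots>0$ such that
$$
\frac1n\sum_{j\le n}F(\varrho_j,\dots,\varrho_{j+k-1})\to\mathbb E_QF\qquad\text{for all }k\text{ and }F. \tag{19}
$$
The existence of such generic sequences is standard, and does not require ergodicity. Concatenate independent samples from $Q$ of lengths $1,2,3,\dots$. By Hoeffding's inequality, the sum of $F$ over the windows lying within one of the first $B$ blocks deviates from its mean by more than $\epsilon B^2$ with probability at most $2e^{-cB}$. The windows that cross a junction or lie in the next block number $O(B)$. The Borel–Cantelli lemma, applied to a countable dense set of functions $F$, gives (19) almost surely.

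Take numbers $E_1<E_2<\cdots$ whose spacing ratios are the $\varrho_j$. As the pattern of index $L$, take an increasing affine image of $E_1,\dots,E_{L^2}$ in $(0,1)$.

Inserting or deleting one level changes the sum of $F$ over all windows by at most $(2k+3)\|F\|_\infty$. We may therefore pass to the reduced spectrum, at a cost $O(\eta N)+o(N)$. Since $n_I\to\infty$, only $o(N)$ of its windows meet more than one cell.

Within a cell, its spacings equal those of the first $n_I$ sites up to factors $1+O(e^{-(m-1)^2}\ln m)$. Those sites have ratios $\varrho_1,\dots,\varrho_{n_I-2}$. Thus (19) and (14) give, on $\Omega_N$,
$$
N\overline F_N=\sum_{I\text{ regular}}n_I\big(\mathbb E_QF+o(1)\big)+O(\eta N)+o(N)=N\,\mathbb E_QF+O(\eta N)+o(N).
$$
Letting $\eta\to0$ proves Theorem 1. The construction of $U$ did not involve $\beta$. ∎

### D. Application to Poisson statistics

Let $a_1,a_2,\dots$ be independent and uniform in $(0,1)$. Sort the first $n$ points and multiply their gaps by $n$. These gaps have the law of independent exponential variables of mean one, multiplied by a common factor that tends to one in probability. The expectation of the window average of $F$ over them therefore converges to its value for independent exponentials.

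Moving one point changes that average by $O(1/n)$. By the bounded differences inequality and the Borel–Cantelli lemma, almost surely the averages converge for all $k$ and $F$. Fix one such sequence, and take $a_1,\dots,a_{L^2}$, in this order, as the pattern of index $L$.

Pass to the reduced spectrum as before. In a regular cell it is an affine copy of $\{a_1,\dots,a_{n_I}\}$, up to the negligible widths of the wells. By (13), $\sigma=(1+o(1))\,n_I/|I|$ on the cell. The unfolded spacings there are thus the gaps of $\{a_1,\dots,a_{n_I}\}$ multiplied by $(1+o(1))\,n_I$.

Summing over the cells and letting $\eta\to0$ gives the stated limit law of the $\tilde s_j$. Within a regular cell we also have $r_j=(1+o(1))\,\tilde s_{j+1}/\tilde s_j$, which gives the limit law of the ratios. This proves Theorem 2. ∎

### E. Comparison with the nearest-neighbor distribution

In subsection C the occupied wells may crowd into a small part of each cell, and ratios do not detect this. One may ask whether a better construction could also prescribe the unfolded spacings arbitrarily. For $\beta=2$ it cannot.

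> **Proposition 6.** Let $\beta=2$, and let $V$ be any fixed potential such that $e^{-V}$ has all moments. Suppose that $D_N(s)=N^{-1}\langle\#\{j:\tilde s_j\le s\}\rangle$ converges to a distribution function $D$ at its continuity points. Then $D$ is locally Lipschitz on $(0,\infty)$ and $D'(s)\le4/s$ almost everywhere.

The levels form the determinantal process of the projection onto $\{p\,e^{-V/2}:\deg p<N\}$. By a theorem of Lyons, extended to continuous spaces by Goldman [19], determinantal processes of nested subspaces can be coupled so that one is a subset of the other.

Fix $q>1$ and couple in this way the spectra of sizes $N$ and $N'=\lceil q^2(N+1)\rceil$. Their radii satisfy $R'/R\ge q$, so their semicircle densities satisfy $\sigma_{N'}\ge q\,\sigma_N$ everywhere.

Count the gaps over which the integral of $\sigma_{N'}$ is at most $qs$. In the smaller spectrum every such gap has $\tilde s_j\le s$. Inserting a level raises the count by at most two. Hence
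$$
N'D_{N'}(qs)\le ND_N(s)+2(N'-N).
$$
If $s$ and $qs$ are continuity points, the limit gives $q^2D(qs)\le D(s)+2(q^2-1)$, and so $D(qs)-D(s)\le2(q^2-1)$. Subdividing an interval $[s,s']$ ever more finely yields $D(s')-D(s)\le4\ln(s'/s)$. ∎

For example, a fixed unitary ensemble can have all but $o(N)$ of its ratios tending to one. It cannot have all but $o(N)$ of its unfolded spacings $\tilde s_j$ tending to one.

## IV. Bounded perturbations of a convex potential

### A. Joint density of ratios

Let $V=W+U$ be as in Theorem 3. Condition on all levels except $\lambda_j,\dots,\lambda_{j+n-1}$. These $n$ levels form an ensemble (1) with weight $wu$, where $u=e^{-U}$ and
$$
w(x)=e^{-W(x)}\prod_{i<j\ \text{or}\ i\ge j+n}|x-\lambda_i|^\beta
$$
on the interval left free by the other levels. We set $w=0$ elsewhere. The function $w$ is integrable and log-concave. Log-concavity has been used to bound individual gaps for convex potentials in [20].

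Ratios are invariant under increasing affine maps. We may therefore assume that $w$ belongs to the class $\mathcal W$ of log-concave probability densities of mean zero and variance one. There are absolute constants such that every $w\in\mathcal W$ satisfies (see [21, Sec. 5])
$$
w\le1,\qquad w(z)\le Ce^{-c|z|},\qquad w\ge c\ \text{ on }[-c,c]. \tag{20}
$$
Being unimodal, $w$ has total variation at most $2$.

Write the $n$ levels as $z+st_i$, with $s>0$ and $0=t_1<t_2<\dots<t_n=1$. The vector $t=(t_2,\dots,t_{n-1})$ is in smooth bijection with the $n-2$ ratios. For a weight $v$, its density is
$$
\frac{J_v(t)}{Z_v}\prod_{i<i'}(t_{i'}-t_i)^\beta,\qquad J_v(t)=\int_0^\infty ds\,s^{\,n-2+\beta n(n-1)/2}\int dz\prod_{i=1}^nv(z+st_i), \tag{21}
$$
where $Z_v$ is the normalization. This is the double-integral formula of [3] in other coordinates.

For $w\in\mathcal W$, the function $J_w$ lies between two positive constants depending only on $\beta$ and $n$. For the upper bound, use the exponential decay in (20) for $i=1,n$, and $w\le1$ for the other factors. For the lower bound, restrict to $-c\le z\le0$ and $0\le s\le c$.

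The standard Gaussian belongs to $\mathcal W$. The density (21) for $v=w$ is thus within constant factors of the Hermite one. Passing from $w$ to $wu$ changes it by a factor between $e^{-nM}$ and $e^{nM}$. Averaging over the conditioned levels proves (3).

The $k$th overlapping ratio is a function of $k+1$ consecutive ratios. Its density is therefore comparable to the one for the Hermite ensemble of size $k+3$. In particular, the tails $r^{3\beta+1}$ and $r^{-3\beta-3}$, found in [3] for $k=1$ and $N=4$, hold for these potentials up to factors independent of $N$.

### B. Marginal density and the size of the perturbation

Take $n=3$ and write $t=t_2=1/(1+r_j)$. Condition also on the two outer levels $x<y$ of the triple. The density of $t$ is then proportional to
$$
t^\beta(1-t)^\beta\,(wu)\big(x+t(y-x)\big).
$$

Put $\Lambda=-\ln\min(w(x),w(y))$. On $[x,y]$ the function $\ln w$ is concave, with values in $[-\Lambda,0]$. Contract $[x,y]$ by the factor $1/(1+\Lambda)$ toward a point where $w$ attains its maximum over $[x,y]$. On the resulting interval, $w$ is at least $e^{-1}$ times that maximum. The integral of $t^\beta(1-t)^\beta$ over any subinterval of $[0,1]$ of length $d$ is at least $c_\beta d^{\beta+1}$. The conditional density of $t$ is therefore at most
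$$
C_\beta\,e^M(1+\Lambda)^{\beta+1}\,t^\beta(1-t)^\beta .
$$

We have $e^{\Lambda/2}\le w(x)^{-1/2}+w(y)^{-1/2}$, and $\sqrt w$ decays exponentially by (20). Averaging over the triple thus gives $\langle e^{\Lambda/2}\rangle\le C_\beta e^{3M}$. It follows that $\mathbb P(\Lambda>6M+T)\le C_\beta e^{-T/2}$, and hence
$$
\langle(1+\Lambda)^{\beta+1}\rangle\le C_\beta(1+M)^{\beta+1}.
$$
Changing variables from $t$ to $r$ proves (4).

*Optimality.* Take $N=3$ and $w$ Gaussian. Let $u=e^M$ on $[0,e^{-M}]$ and $u=1$ elsewhere. Then $Z_{wu}\le C_\beta$, whereas
$$
J_{wu}(0)=\iint_{z<z'}(z'-z)^{3\beta+1}(wu)^2(z)\,(wu)(z')\,dz\,dz'\ge c_\beta e^M .
$$
Thus $\lim_{r\to\infty}r^{\beta+2}\rho^{(V)}_{\beta,3}(r)\ge c_\beta e^M$. This completes the proof of Theorem 3. ∎

*Distance from the Poisson law.* Suppose that the ratio distribution function is uniformly within $\epsilon\le1/6$ of $r/(1+r)$. Then it gives mass at least $\epsilon$ to $[0,3\epsilon]$. By (4), $\epsilon^{-\beta}\le C_\beta(1+M)^{\beta+1}e^M$. If $M\le\beta\ln(1/\epsilon)$, taking logarithms gives (5). Otherwise (5) is immediate.

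## V. Small perturbations of the Hermite potential

### A. Perturbations vanishing at infinity

We first show that $\overline F_N$ is exponentially concentrated in the Hermite ensemble. The argument is Maurey's use of the Prékopa–Leindler inequality [22], which was applied to large gaps in [20]. Every term in (6) is convex. Keeping only adjacent pairs, we find
$$
\frac{\mathcal E(\lambda)+\mathcal E(\lambda')}2-\mathcal E\Big(\frac{\lambda+\lambda'}2\Big)\ge\beta\sum_j\ln\cosh\Big(\frac12\ln\frac{s_j}{s_j'}\Big). \tag{22}
$$
If the right side is at least $T$ for all $\lambda\in A$ and $\lambda'\in B$, the Prékopa–Leindler inequality gives $\mathbb P_{\mathrm H}(A)\,\mathbb P_{\mathrm H}(B)\le e^{-2T}$.

The function $F$ is bounded and uniformly continuous in the variables $\ln r_j$. Hence $|\overline F_N(\lambda)-\overline F_N(\lambda')|\ge\epsilon$ forces $|\ln(s_j/s'_j)|\ge c$ for at least $cN$ indices, with $c=c(F,\epsilon)>0$. Take for $A$ the set where $\overline F_N$ is at most its median, and then the set where it is at least its median. This gives exponential concentration around the median, and therefore around the mean. For large $N$,
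$$
\mathbb P_{\mathrm H}\big(|\overline F_N-\langle\overline F_N\rangle_{\mathrm H}|\ge2\epsilon\big)\le4e^{-c'N}. \tag{23}
$$

Now let $U$ be bounded and tend to zero at infinity. By (9), the event $\{\mathcal E\le N^{3/2}\}$ has probability tending to one in both ensembles. On this event only $o(N)$ levels lie in any fixed bounded interval, so $\sum_i|U(\lambda_i)|=o(N)$ uniformly. Consequently every event $B$ satisfies
$$
\mathbb P(B)\le o(1)+e^{o(N)}\,\mathbb P_{\mathrm H}(B).
$$
With (23), this proves Theorem 4(i). ∎

### B. An oscillating perturbation

Let $u(x)=1+\varepsilon\cos(bx^2)$. Two levels much closer than one period feel the mean of $u^2$, which is $1+\varepsilon^2/2$. Two levels many periods apart feel the square of the mean of $u$, which is $1$. We show that this difference survives in the tail of the ratio distribution.

Choose $j$ uniformly in $\{1,\dots,N-2\}$, put $t=1/(1+r_j)$, and define
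$$
\Pi_N(\delta)=\mathbb P(t\le\delta)\Big/\int_0^\delta t^\beta(1-t)^\beta dt .
$$
Condition as in Section IV with $n=3$. Then $\Pi_N(\delta)$ is the expectation of a weighted mean of $J_{wu}(t)/Z_{wu}$ over $[0,\delta]$. All the quantities $J$ and $Z$ below lie between positive constants depending only on $\beta$.

Let $x_*$ and $\varsigma$ be the mean and standard deviation of the weight $w$ before the affine change $x=x_*+\varsigma z$. In the variable $z$,
$$
u=1+\varepsilon\cos(\phi+qz+b\varsigma^2z^2),\qquad q=2bx_*\varsigma,\qquad\phi=bx_*^2 .
$$

*Continuity at $t=0$.* If $0\le v\le2w$, then $v(z)v(z+s)\le Ce^{-cs}$ by (20). Also $\int|v(z+ts)-v(z)|\,dz\le ts\,\mathrm{TV}(v)$, where $\mathrm{TV}$ denotes total variation. For $b\varsigma^2\le1$ this gives
$$
|J_{wu}(t)-J_{wu}(0)|\le C(1+|q|)\,t, \tag{24}
$$
and in all cases
$$
|J_w(t)-J_w(0)|\le Ct . \tag{25}
$$
In particular, the Hermite ensemble satisfies, for all $N$,
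$$
|\Pi^{\mathrm H}_N(\delta')-\Pi^{\mathrm H}_N(\delta)|\le C\delta\qquad(0<\delta'\le\delta). \tag{26}
$$

*Averaging of the oscillation.* Let $|q|\to\infty$ and $b\varsigma^2\to0$. For each fixed $\delta\in(0,1]$ we have, uniformly in $w\in\mathcal W$ and $\phi$,
$$
\int_0^\delta t^\beta(1-t)^\beta\,(J_{wu}-J_w)\,dt\to0,\qquad J_{wu}(0)-\Big(1+\frac{\varepsilon^2}2\Big)J_w(0)\to0 . \tag{27}
$$
The first expression is the integral of $u(z_1)u(z_2)u(z_3)-1$ against $\prod_iw(z_i)\prod_{i<i'}(z_{i'}-z_i)^\beta$ over a fixed region of $\mathbb R^3$. The second is the integral of $u(z)^2u(z')-1-\varepsilon^2/2$ against $(z'-z)_+^{3\beta+1}w(z)^2w(z')$.

By (20) and Helly's selection theorem, these two families of kernels are relatively compact in $L^1$. The term $b\varsigma^2z^2$ may therefore be dropped with a uniformly small error. What remains are trigonometric polynomials without constant term. The Riemann–Lebesgue lemma, which is uniform on compact subsets of $L^1$, gives (27). The case $\delta=1$ shows that $Z_{wu}-Z_w\to0$.

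*Size of the frequency.* By (9), $\langle\mathcal E\rangle\le CN$ with $C$ independent of $b$. By (6), the variables $\lambda_j-\gamma_j$ and $\ln[s_j/(\gamma_{j+1}-\gamma_j)]$ are then tight, uniformly in $N$ and $b$. The three standardized levels have conditional density at most $Ce^{-c|z|}$ on $\mathbb R^3$, so $(\lambda_j-x_*)/\varsigma$ and $\ln(s_j/\varsigma)$ are also tight. Finally, $\ln|\gamma_j/R|$ and $\ln[R(\gamma_{j+1}-\gamma_j)]$ are tight as $N\to\infty$, by the facts in Section II A.

Hence for every $\zeta>0$ there is $A\ge1$, independent of $b$, with the following property. For large $N$, both $|x_*|/R$ and $\varsigma R$ lie in $[1/A,A]$ with probability at least $1-\zeta$. On that event,
$$
2b/A^2\le|q|\le2bA^2,\qquad b\varsigma^2\le bA^2/R^2 . \tag{28}
$$

*Choice of the parameters.* Let $B_N=\langle J_w(0)/Z_w\rangle$, the average being taken in the perturbed ensemble. Then $B_N\ge c$.

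First fix small $\delta$ and $\zeta$. Next take $b\ge1$ large enough for the following to hold on the event (28) when $N$ is large: the errors in (27) change $J_{wu}(0)$, $Z_{wu}$ and the weighted mean of $J_{wu}$ over $[0,\delta]$ by at most $\zeta$. Finally take $\delta'=\min(\delta,\zeta/(bA^2))$. By (24), (25) and (27), for large $N$,
$$
\Pi_N(\delta)=B_N+O(\delta+\zeta),\qquad\Pi_N(\delta')=\Big(1+\frac{\varepsilon^2}2\Big)B_N+O(\zeta),
$$
with constants depending only on $\beta$.

If $\delta$ and $\zeta$ were chosen small enough in terms of $\varepsilon$ and $\beta$, then $\Pi_N(\delta')-\Pi_N(\delta)\ge c\varepsilon^2/4$ for all large $N$. By (26), the same difference for the Hermite ensemble is at most $c\varepsilon^2/8$ for all $N$.

By (4), both families of ratio distributions are tight and have uniformly bounded densities. The two inequalities therefore pass to all weak limit points, which proves Theorem 4(ii). ∎

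## VI. Conclusions

We have found three regimes for a fixed perturbation of the Hermite potential. A bounded perturbation that vanishes at infinity leaves the limiting ratio statistics unchanged. A general bounded one can change them, however small its amplitude, but the joint densities of [3] remain correct up to factors independent of $N$. Once the perturbation may grow, at any prescribed rate, every stationary ratio law occurs. Analyticity of the potential, the semicircle law and the value of $\beta$ then place no constraint on the limit, although the tails (2) hold at each finite size.

The convergence in Theorems 1 and 2 is weak convergence of statistics averaged over the spectrum, and we have not estimated its rate. We do not know whether the lower bound (5) has the right order for potentials near the Gaussian at large $N$. It also remains open to describe all the limit laws of unfolded spacings that fixed potentials can produce. For $\beta=2$, Theorem 2 and Proposition 6 show that this class contains the Poisson law but not the equally spaced spectrum.
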